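# LEARNING STABLE SELECTIVE STATE-SPACE MODELS WITHOUT THE INPUT LAW: THE COST IS EXPONENTIAL IN WHAT THE INPUT KNOWS ABOUT THE SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A selective State-Space Model (SSM) is a linear recurrence whose matrices are chosen by the current input. Under white inputs, a stable SSM with a known, short and well-conditioned Hankel basis can be identified from one time series by computing correlations. We determine how much computation this task requires when the input law is unknown. The answer is governed by the information $\mathcal I$ that the input carries about the system.

First, we give an algorithm that simulates systems from a prior on the observed input and solves convex quadratic programs. It runs in time $\mathrm{poly}\cdot e^{O(\mathcal I)}$ and has error $\widetilde O(N^{-1/2})$ for any memory length and any bounded, conditionally exciting input, stationary or not. Thus a system drawn from any samplable prior, independently of the input, is identified in polynomial time.

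Second, a factor $e^{\Omega(\mathcal I)}$ is necessary if sparse noisy parities are hard to learn, and no polynomial-time worst-case algorithm exists if Learning Parity with Noise is hard. Both lower bounds hold for minimal, polynomially conditioned systems with a supplied Hankel basis, i.i.d. noise, and inputs whose conditional law is within 0.1% of white.

## 1 INTRODUCTION

Selective SSMs such as Mamba (Gu & Dao, 2024) update a hidden state with input-dependent matrices. Bilinear, switched and Linear Parameter-Varying (LPV) systems have the same form. In forecasting and control, the training data is often one logged trajectory whose input law is unknown.

For a stable linear system this causes little difficulty. One regresses the output on the last $L$ inputs, with $L$ somewhat larger than the memory of the system. For a selective model with $n_p$ scheduling variables, the same regression has at least $(n_p+1)^L$ regressors. Under white inputs they are orthogonal, so the few coefficients needed by the Ho–Kalman algorithm can be estimated one at a time. Otherwise, each coefficient is confounded by exponentially many others.

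Anonymous (2027) obtained a PAC bound for correlated inputs by giving the learner the population Gram matrix $G_L$ of these regressors, and conjectured that an empirical Gram matrix would do as well. We ask whether knowledge of the input law is only a convenience, or whether efficient learning depends on it.

**Contribution.** We prove matching upper and lower bounds in terms of the information $\mathcal I$ shared by the input and the system.

1. Without any knowledge of the input law, the system can be identified in time $\mathrm{poly}\cdot e^{O(\mathcal I)}$ from a number of samples polynomial in $\mathcal I$ and in the memory length (Theorem 5.1).
2. Under the usual hardness hypothesis for sparse parities, time $e^{\Omega(\mathcal I)}$ is necessary (Theorem 5.2 and Corollary 5.3). The hard instances satisfy every assumption of Anonymous (2027), with polynomial constants.

**Motivation for shared information.** An input carries information about the system when, for example, it comes from a feedforward controller designed with a model of that system. It carries none when it is an unrelated external signal, however complicated its law may be. Our results separate these two situations computationally.

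**Related work.** Partially observed linear systems can be identified in polynomial time (Oymak & Ozay, 2022; Bakshi et al., 2023). For switched and bilinear systems, Rácz et al. (2025) and Sattar et al. (2025) assume i.i.d. inputs. The least-squares bounds surveyed by Sattar et al. (2026) grow exponentially with the regression horizon. Petreczky et al. (2026) allow dependent inputs and obtain the rate $\widetilde O(N^{-1/4})$ for a global minimizer of the prediction error, without an efficient way to compute it. The rate of Anonymous (2027) requires $G_L^{-1}$ to grow more slowly than the system forgets. For i.i.d. scheduling uniform on $[-1,1]$, this restricts the contraction factor to $\rho<1/3$.

Noisy parities have long been used to show that automata and hidden Markov models are hard to learn (Kearns et al., 1994; Mossel & Roch, 2006). Those instances conceal a useful Hankel basis, and good conditioning at short lengths removes the hardness (Hsu et al., 2012). In our instances the secret is written in Markov parameters of length three, at known positions.

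We borrow several tools.

- Fitting an estimator on simulated systems is the two-stage approach of Garatti & Bittanti (2013). Our program is close to its minimax form (Lakshminarayanan & Rojas, 2022) and to minimax linear estimation (Donoho, 1994; Hirshberg & Wager, 2021).
- Its analysis uses the scenario argument of Calafiore & Campi (2005), max-information (Dwork et al., 2015), and a form of sequential inverse-propensity weighting (Robins et al., 2000).
- The reduction uses the shifting trick of Applebaum et al. (2009) and its linearized version due to Golowich et al. (2024a;b). It also uses moment matching for Gaussian mixtures (see Wu & Yang, 2020).

Robins & Ritov (1997) showed that knowing the design can be statistically essential in a nonparametric model. Our lower bound is a computational counterpart in a parametric one.

**Novelty of the paper.** To our knowledge, we give **(1)** the first guarantee for selective SSMs with an unknown correlated input that is polynomial in both time and memory length, and **(2)** the first hardness result that survives a supplied, well-conditioned Hankel basis.

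## 2 FROM SELECTIVE SSMS TO A COMPUTATIONAL PROBLEM

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\|x\|_P^2=x^TPx$. The norms $\|\cdot\|_{2\to P}$ and $\|\cdot\|_{P\to2}$ are induced norms. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. The symbol $\odot$ is the entrywise product. Running times ignore numerical precision, and a draw from the prior counts as one step.

### 2.1 Affine LPV systems

We use the model class of Anonymous (2027):

$$
\begin{aligned}
x[k+1]&=A(p[k])x[k]+B(p[k])u[k]+\xi[k],\\
y[k]&=C(p[k])x[k]+D(p[k])u[k]+v[k].
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R$, and the scheduling $p$ lies in $\mathcal P\subseteq[-1,1]^{n_p}$. With $Q=\{0,\dots,n_p\}$ and $p_0=1$, each map $X\in\{A,B,C,D\}$ has the form $X(p)=\sum_{q\in Q}p_qX_q$. In a selective SSM, $p[k]$ collects the features that select the matrices.

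A *system* is a tuple $\theta=(A_q,B_q,C_q,D_q)_{q\in Q}$. The true system is $\theta_*$. The learner observes the *input* $U=(p[k],u[k])_{k=0}^N$ and the output $y\in\mathbb R^{N+1}$.

For a word $w=w_0\cdots w_{n-1}$ over $Q$ and $l\in[n_u]$, the *Markov parameter* $M_{w,l}(\theta)$ is entry $l$ of $C_{w_0}A_{w_1}\cdots A_{w_{n-2}}B_{w_{n-1}}$, or of $D_{w_0}$ if $n=1$. It is the coefficient in $y[k]$ of the regressor

$$
z_{w,l}[k]=u^{(l)}[k-n+1]\prod_{i=0}^{n-1}p_{w_i}[k-i].
$$

For a stationary input, $Z_L[k]$ stacks the $d_L$ regressors with $|w|\le L$, and $G_L=\mathbb E[Z_L[k]Z_L[k]^T]$.

### 2.2 Noisy parities

For $s\in[m]^\tau$ and $a\in\{\pm1\}^{\tau\times m}$, let $\chi_s(a)=\prod_{i=1}^\tau a^{(i,s_i)}$. A *parity sample* consists of a uniform array $a$ and a sign that equals $\chi_s(a)$ with probability $3/4$. The problem $\mathrm{Par}(m,\tau)$ is to find $s$ from independent samples with probability at least $1/2$.

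**Hypothesis LPN.** $\mathrm{Par}(2,\tau)$ cannot be solved in expected time polynomial in $\tau$.

**Hypothesis SP.** There is $c_0\in(0,1]$ such that, for each sufficiently large fixed $\tau$, $\mathrm{Par}(m,\tau)$ cannot be solved in expected time $O(m^{c_0\tau})$ as $m\to\infty$.

The first follows from the standard hardness assumption for Learning Parity with Noise (see Blum et al., 2003). Replace each coordinate $x_i$ by the row $(t_i,t_ix_i)$, with a fresh sign $t_i$, and multiply the label by $\prod_it_i$.

The second follows from the standard conjecture for $\tau$-sparse parities (see Valiant, 2015). A random partition of $m\tau$ variables into $\tau$ equal rows separates the relevant ones with probability at least $e^{-\tau}$.

### 2.3 Efficient learnability: informal statement

**Theorem 2.1 (Informal theorem).** *Consider a stable system (1), drawn from a samplable prior, with a supplied, short and well-conditioned Hankel basis. Let the input be exciting, have an unknown law, and carry $\mathcal I$ nats of information about the system. Then identification from one trajectory is possible in time $\mathrm{poly}\cdot e^{O(\mathcal I)}$. Under Hypothesis SP, it is not possible in time $\mathrm{poly}\cdot e^{o(\mathcal I)}$.*

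## 3 HO–KALMAN REALIZATION WITH SIMULATED WEIGHTS

We first recall the reduced-basis realization of Cox et al. (2018). A *selection* consists of nonempty words $\alpha_i,\beta_j$ and indices $l_j$, for $i,j\in[n_x]$. It defines

$$
H=(M_{\alpha_i\beta_j,l_j})_{i,j},\quad H^A_q=(M_{\alpha_iq\beta_j,l_j})_{i,j},\quad H^B_q=(M_{\alpha_iq,l})_{i,l},\quad H^C_q=(M_{q\beta_j,l_j})_j .
$$

If $H$ is nonsingular, then

$$
\bar A_q=H^{-1}H^A_q,\qquad \bar B_q=H^{-1}H^B_q,\qquad \bar C_q=H^C_q,\qquad \bar D_q=(M_{q,l})_l\tag{2}
$$

is the true system in another basis. We call the Markov parameters used in (2) *targets*. Their number is $n_M\le(n_p+2)(n_x+1)(n_x+n_u)$. Let $L_0$ be their largest word length.

The algorithm has parameters $S$ and $\kappa$, and it can sample from a prior $\pi$.

1. Draw $\theta_1,\dots,\theta_S$ from $\pi$, independently of each other and of the data.
2. Compute the noise-free response $f(\theta_i)\in\mathbb R^{N+1}$ of each system to the observed input $U$, starting from state zero.
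3. For each target $M$, solve
$$
(\hat\psi,\hat t)=\arg\min_{\psi\in\mathbb R^{N+1},\,t\in\mathbb R}\Big\{t^2+\kappa^2\|\psi\|_2^2\ :\ |\psi^Tf(\theta_i)-M(\theta_i)|\le t\ \text{ for all } i\in[S]\Big\},\tag{3}
$$
and set $\widehat M=\hat\psi^Ty$.
4. Insert these estimates into (2) to obtain $\widehat A_q,\widehat B_q,\widehat C_q,\widehat D_q$, returning zero if $\widehat H$ is singular. Also return the *certificate* $\widehat\Delta$, the maximum of $\hat t+\kappa\|\hat\psi\|_2$ over the targets.

Program (3) is a feasible, strictly convex quadratic program. The running time is therefore polynomial in $n_x,n_u,n_p,N$ and $S$. We measure the error by

$$
\mathrm{EstErr}=\max_{q\in Q,\ X\in\{A,B,C,D\}}\|\widehat X_q-\bar X_q\|_F .
$$

## 4 ASSUMPTIONS

**Assumptions on the data generator.**

**Assumption 4.1 (Stability).** The true system and the prior are supported on the class $\Theta$ of systems that admit a matrix $0\prec P\preceq I$ with

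$$
\sup_{p\in\mathcal P}\|A(p)\|_P\le\rho<1,\quad \sum_q\|B_q\|_{2\to P}\le K_B,\quad \sum_q\|C_q\|_{P\to2}\le K_C,\quad \sum_q\|D_q\|_2\le K_D .
$$

The matrix $P$ may depend on the system.

**Assumption 4.2 (Noise and boundedness).** The pairs $(\xi[k],v[k])$ are centered, independent over time, and independent of $(\theta_*,U)$. Moreover, $\|u[k]\|_2\le K_u$, $\|\xi[k]\|_2\le K_\xi$, $|v[k]|\le K_v$ and $\|x[0]\|_P\le K_x$, where

$$
K_x=\frac{K_BK_u+K_\xi}{1-\rho},\qquad K_y=K_CK_x+K_DK_u+K_v .
$$

The bound on $x[0]$ covers both a system at rest and a system in its stationary regime. All outputs, observed or simulated, are bounded by $K_y$.

**Assumption 4.3 (Shared information).** Almost surely, $\mathbb P(\theta_*\in V\mid U)\le e^{\mathcal I}\pi(V)$ for every measurable $V\subseteq\Theta$.

If $\theta_*\sim\pi$, the least such $\mathcal I$ is the max-information between system and input. It is zero when they are independent, whatever the entropy of $\pi$. The same parameter absorbs a mismatch between $\pi$ and the actual law of $\theta_*$.

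**Assumptions on the input.** Either of the next two assumptions suffices for the upper bound. The hard instances satisfy both.

Let $\phi[k]$ be the vector with entries $p_q[k]$ and $p_q[k]u^{(l)}[k]$, for $q\in Q$ and $l\in[n_u]$. Let $\mathcal F_k$ be generated by the inputs at times $0,\dots,k$.

**Assumption 4.4 (Conditional excitation).** For some $\gamma>0$ and all $k\ge0$,
$$
\Sigma_k:=\mathbb E[\phi[k]\phi[k]^T\mid\mathcal F_{k-1}]\succeq\gamma I .
$$

This requires neither stationarity nor mixing, and it does not involve $\rho$.

**Assumption 4.5 (The input conditions of Anonymous, 2027).** Given $\theta_*$, the input is the stationary output of a class-$\mathcal S$ system driven by bounded i.i.d. innovations. For all $L\ge1$,
$$
\|G_L^{-1}\|_1\le K_Ge^{bL},\qquad 0\le b<\lambda_\rho:=\log(1/\rho).
$$
All constants are uniform in $\theta_*$.

A class-$\mathcal S$ system has a unique bounded steady state and a Lipschitz output map, and it forgets its initial state and past innovations geometrically (Definition 4.3 of that paper).

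We quote one result, for use in Theorem 5.1(c) only. By Lemma B.10 of Anonymous (2027), under Assumption 4.5 the stationary noise-free output $y$ of a fixed $\theta\in\Theta$ has the following property. With probability at least $1-\delta$, every entry of $\frac1{N-L+2}\sum_{k=L-1}^Ny[k]Z_L[k]^TG_L^{-1}$ is within

$$
K_{\rm JG}(L,\delta,N)=\sqrt{n_u}K_Ge^{bL}\left[\big(K_yK_u+K_{\rm dep}(1+L)^2\big)\sqrt{\frac{2\log(2d_L/\delta)}{N-L+2}}+\frac{K_CK_BK_u^2\rho^{L-1}}{1-\rho}\right]\tag{4}
$$

of its Markov parameter. Here $K_{\rm dep}$ bounds, over $\Theta$, the weak-dependence constant $2B_\xi K_{\rm CBS}$ of that paper. It does not depend on $L,\delta,N$.

## 5 MAIN RESULTS

For the true system, put $\sigma_H=\sigma_{\min}(H)$, assumed positive, and

$$
c_H=\sqrt{n_x\max\{n_x,n_u\}},\quad K_H=\max_q\{1,\|H^A_q\|_2,\|H^B_q\|_2\},\quad K_{\rm HK}=c_H\max\Big\{1,\frac2{\sigma_H}+\frac{2K_H}{\sigma_H^2}\Big\}.
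$$

**Theorem 5.1 (Identification without the input law).** *Let Assumptions 4.1–4.3 hold, and let $\delta\in(0,1)$ and $N\ge2L_0$. Run the algorithm with*

$$
S=\Big\lceil\frac{3n_M(N+2)e^{\mathcal I}}{\delta}\Big\rceil,\qquad \kappa=K_y\Big((1-\rho)^{-1/2}+\sqrt{2\log(6n_M/\delta)}\Big),
$$

*and put $\delta'=\delta/(3n_MS)$.*

*(a) With probability at least $1-2\delta/3$, all targets are estimated within $\widehat\Delta$. On this event, $c_H\widehat\Delta\le\sigma_H/2$ implies $\mathrm{EstErr}\le K_{\rm HK}\widehat\Delta$.*

*(b) Under Assumption 4.4, with probability at least $1-\delta/3$,*

$$
\widehat\Delta\le\frac{2\Gamma^{L_0}\big(\kappa+K_y\sqrt{2L_0\log(2/\delta')}\big)}{\sqrt N},\qquad \Gamma=\frac{\sqrt{(n_p+1)(1+K_u^2)}}{\gamma}.
$$

*(c) Under Assumption 4.5, for each $L_0\le L\le N+1$, with probability at least $1-\delta/3$,*

$$
\widehat\Delta\le\sqrt2\left(K_{\rm JG}(L,\delta',N)+\frac{2\kappa K_uK_Ge^{bL}}{\sqrt{N-L+2}}\right).
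$$

The next theorem is unconditional. The hardness hypotheses enter only in its corollary.

**Theorem 5.2 (A nearly white input can hide the system).** *Let $m,\tau\ge2$ and $J=\lceil\tau\log_2m\rceil+3$. For each $s\in[m]^\tau$ there are a system $\theta_s$ and an input law with the following properties.*

*(a) Assumptions 4.1–4.5 hold with $\pi$ uniform on the family and*
$$
\mathcal I=\tau\log m,\qquad \rho=e^{-1/\tau},\qquad b\le\lambda_\rho/50 .
$$
*Each system is minimal, has no process noise, and has i.i.d. output noise. One selection with $L_0=3$ works for all $s$. The quantities $n_x$, $n_u$, $n_p/m$, $1/\gamma$, $1/\sigma_H$, $K_{\rm HK}$, $K_G$ and the constants of Assumptions 4.1–4.2 are at most polynomial in $J$.*

*(b) Given the past, the law of $(p[k],u[k])$ is within a factor $1\pm10^{-3}\tau^{-2}$ of a fixed law with independent, centered coordinates.*

*(c) The secret $s$ can be read off any estimate with $\mathrm{EstErr}<1/2$.*

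*(d) A randomized algorithm, which does not know $s$, maps $N+1$ parity samples with secret $s$ to a trajectory in expected time $(N+1)\,m\,\mathrm{poly}(J)$. The law of this trajectory is within total variation $(N+1)/(4m^\tau)$ of the stationary law of $(U,y)$ under $\theta_s$. If the labels are instead independent fair signs, the algorithm produces an i.i.d. input and an independent i.i.d. output.*

To compare the two theorems, let IDENTIFY be the following task: under Assumptions 4.1–4.4, given a selection with $L_0=3$, achieve $\mathrm{EstErr}<1/2$ with probability at least $3/4$. Let the *size* $\mathfrak n$ be a common upper bound on the dimensions, on $\mathcal I$, $1/(1-\rho)$, $1/\gamma$, $1/\sigma_H$, $K_{\rm HK}$, and on the constants of Assumptions 4.1–4.2.

**Corollary 5.3 (The cost of an unknown input law).**

*(a) IDENTIFY can be solved from $\mathrm{poly}(\mathfrak n)$ samples in time $\mathrm{poly}(\mathfrak n)\,e^{O(\mathcal I)}$.*

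*(b) Under Hypothesis LPN, it cannot be solved in time $\mathrm{poly}(\mathfrak n)$.*

*(c) Under Hypothesis SP, it cannot be solved in time $\mathrm{poly}(\mathfrak n)\,e^{c_0\mathcal I/2}$.*

*Parts (b) and (c) remain true when Assumption 4.5 is also imposed, with $K_G\le\mathfrak n$.*

The proofs are in Appendix B.

**Discussion of Theorem 5.1.** The algorithm does not search for a simulated system close to $\theta_*$, which would generally take exponentially many draws. It learns a linear functional, which has only $N+1$ coefficients. Since $\log(1/\delta')=O(\mathcal I+\log(n_MN/\delta))$, shared information is cheap in samples even when it is expensive in time.

Part (b) gives the rate $\widetilde O(N^{-1/2})$ for every $\rho<1$. In part (c), the choice $L=\lfloor\log N/(2\lambda_\rho)\rfloor$ gives the rate $\widetilde O(N^{-1/2+b/(2\lambda_\rho)})$ of Anonymous (2027), although the algorithm uses neither $G_L$ nor $L$. This removes the Gram oracle, with a different estimator from the one conjectured there.

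The exponent $L_0$ is unrelated to the memory. A generic system has a selection with $L_0=O(1+\log n_x/\log(n_p+1))$. To see this, index the state basis by the $n_x$ shortest words and let $A_q$ prepend the letter $q$. This shows that the corresponding reachability determinant is a nonzero polynomial, and observability is symmetric. For such selections, $\Gamma^{L_0}$ is polynomial whenever $K_u$ and $1/\gamma$ are at most $(n_p+1)^{O(1)}$.

**Remark 5.4 (The prior need not be known).** Suppose the systems lie in a subclass of $\Theta$ with an efficient membership test. Define $\pi$ by choosing the $i$-th randomized program with probability $1/(i(i+1))$ and running it for $N$ steps, with the dimensions as its input. Return its output if it passes the test, and the zero system otherwise.

If $\theta_*$ is generated by program $i$ within $N$ steps, independently of the input, then Assumption 4.3 holds with $e^{\mathcal I}=i(i+1)$. Taking $\mathcal I=\log N$ therefore gives one polynomial-time algorithm for all polynomial-time samplable priors. Its guarantee applies once $N$ exceeds both $i(i+1)$ and the running time of the sampler.

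**Discussion of Theorem 5.2.** Under the white law of part (b), polynomially many correlations of length three reveal $s$. The perturbed input removes every efficiently detectable dependence between input and output, unless parity samples can be told apart from random ones. In this family $1/(1-\rho)\le\tau+1$, so Hypothesis SP forces time $n_p^{\Omega(1/(1-\rho))}$. Up to the constant in the exponent, this is the size of a Gram matrix that covers the memory of the system.

## 6 CONCLUSION AND FUTURE WORK

An unknown input law makes well-conditioned selective SSMs hard to identify in the worst case, assuming noisy parities are hard. Relative to a samplable prior, the exponent in the running time is of the order of the information shared by the input and the system.

The upper bound concerns random systems, inputs independent of the noise, and a supplied selection. The hard systems are not diagonal, and their conditioning and signal-to-noise ratio are inverse polynomial rather than constant. Closed-loop data and the diagonal Mamba core remain open.

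## REPRODUCIBILITY STATEMENT

Theorem 5.1(c) uses the quoted bound (4). All other results are proved from standard inequalities, the realization formulas (2), and the polynomial-time solvability of convex quadratic programs.

## A TABLE OF CONSTANTS

| Constants | Defined in |
|---|---|
| $m,\tau,c_0$ | Section 2.2 |
| $n_M,L_0,\widehat\Delta$ | Section 3 |
| $\rho,K_B,K_C,K_D,K_u,K_\xi,K_v,K_x,K_y$ | Assumptions 4.1–4.2 |
| $\mathcal I,\gamma,K_G,b,\lambda_\rho$ | Assumptions 4.3–4.5 |
| $\sigma_H,c_H,K_H,K_{\rm HK},S,\kappa,\delta',\Gamma,J$ | Section 5 |
| $K,\eta,\epsilon,\sigma$ | Equation (5) |

## B TECHNICAL RESULTS AND PROOFS

**Proof overview.** For the upper bound, someone who knew the input law could write down good weights $\psi$. These weights are feasible for (3), so the optimal value is small. Convexity then transfers the guarantee from the simulated systems to the true one.

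For the lower bound, the system computes many secret parities in parallel. Its output contains the finished parities, which act as masks, and a weak leak of all intermediate states. The leak is what makes the selection well conditioned. The input biases the masks so that they cancel the leak up to moment $J$. What remains of the likelihood is a combination of terms that each contain a complete parity, and any such term can be produced from one parity sample.

### B.1 Proof of the upper bound

Fix a target $M=M_{w,l}$.

**Lemma B.1 (Unseen systems).** *Let $V=\{\theta:|\hat\psi^Tf(\theta)-M(\theta)|>\hat t\}$. Then $\mathbb P(\theta_*\in V)\le e^{\mathcal I}(N+2)/(S+1)$.*

*Proof.* Condition on $U$ and consider (3) with $S+1$ independent draws. At its solution, minus the gradient of the objective lies in the cone generated by the gradients of the active constraints. By Carathéodory's theorem, at most $N+2$ of these gradients are needed.

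Deleting a draw that contributes none of them preserves the optimality conditions, and hence the unique solution. So at most $N+2$ draws violate the solution computed from the other $S$. By exchangeability, $\mathbb E[\pi(V)\mid U]\le(N+2)/(S+1)$. The draws are independent of $(\theta_*,U)$, so Assumption 4.3 gives the claim. □

**Lemma B.2 (Noise and initial state).** *With probability at least $1-\delta/(3n_M)$, we have $|\hat\psi^T(y-f(\theta_*))|\le\kappa\|\hat\psi\|_2$.*

*Proof.* The response to $x[0]$ is at most $K_CK_x\rho^k$ at time $k$. Its Euclidean norm is thus at most $K_y(1-\rho)^{-1/2}$.

Condition on $\theta_*$, $U$ and the draws, which fixes $\hat\psi$. The noise contributes a sum of independent centered terms. The term from time $k$ is bounded by

$$
K_v|\hat\psi_k|+K_CK_\xi\sum_{i>k}\rho^{i-k-1}|\hat\psi_i| .
$$

By Young's inequality, these bounds have Euclidean norm at most $(K_v+K_CK_\xi/(1-\rho))\|\hat\psi\|_2\le K_y\|\hat\psi\|_2$. Hoeffding's inequality finishes the proof. □

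Call a random vector $\psi^\circ$ a *$(t_0,R_0)$-witness* if it is a function of $(\theta_*,U)$, satisfies $\|\psi^\circ\|_2\le R_0$, and

$$
\mathbb P\big(|\psi^{\circ T}f(\theta)-M(\theta)|>t_0\big)\le\delta'\qquad\text{for each fixed }\theta\in\Theta .
$$

The learner need not be able to compute it.

**Lemma B.3 (Comparison).** *If a $(t_0,R_0)$-witness exists, then $\hat t+\kappa\|\hat\psi\|_2\le\sqrt2(t_0+\kappa R_0)$ with probability at least $1-\delta/(3n_M)$.*

*Proof.* The draws are independent of $(\psi^\circ,U)$. Hence $(\psi^\circ,t_0)$ is feasible for (3) with probability at least $1-S\delta'$. On that event, $\hat t^2+\kappa^2\|\hat\psi\|_2^2\le t_0^2+\kappa^2R_0^2$. □

**Lemma B.4 (A witness from conditional excitation).** *Under Assumption 4.4 there is a witness with*
$$
R_0=\Gamma^{L_0}\sqrt{2/N},\qquad t_0=R_0K_y\sqrt{2L_0\log(2/\delta')} .
$$

*Proof.* Let $\tilde\phi[k]=\Sigma_k^{-1}\phi[k]$, with entries $\tilde\phi_q[k]$ and $\tilde\phi_{q,l}[k]$ indexed like those of $\phi[k]$. These entries are bounded by $\Gamma\ge1$, and $\mathbb E[\tilde\phi[k]\phi[k]^T\mid\mathcal F_{k-1}]=I$.

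Fix $\theta$, and let $x$ and $f$ be its simulated state and output. Both $x[k+1]$ and $f_k$ are linear in $\phi[k]$, with $\mathcal F_{k-1}$-measurable coefficients. Multiplying by an entry of $\tilde\phi[k]$ and conditioning on $\mathcal F_{k-1}$ extracts one coefficient:

- $\tilde\phi_q[k]$ extracts $A_qx[k]$ from $x[k+1]$, and $C_qx[k]$ from $f_k$;
- $\tilde\phi_{q,l}[k]$ extracts column $l$ of $B_q$ from $x[k+1]$, and entry $l$ of $D_q$ from $f_k$.

With $n=|w|$, define

$$
Y_k=\tilde\phi_{w_{n-1},l}[k-n+1]\prod_{i=0}^{n-2}\tilde\phi_{w_i}[k-i].
$$

Conditioning backwards in time gives $\mathbb E[Y_kf_k\mid\mathcal F_{k-n}]=M(\theta)$.

Let $N'=N-n+2\ge N/2$. Set $\psi_k^\circ=Y_k/N'$ for $n-1\le k\le N$, and $\psi^\circ_k=0$ otherwise. Then $\|\psi^\circ\|_2\le R_0$.

Split $\sum_k(Y_kf_k-M(\theta))$ by the residue of $k$ modulo $n$. A class with $N_r$ terms is a martingale sum, and by Azuma–Hoeffding it is sub-Gaussian with parameter $\Gamma^{L_0}K_y\sqrt{N_r}$. By Hölder's inequality, the whole sum is sub-Gaussian with parameter at most the sum of these, which is at most $\Gamma^{L_0}K_y\sqrt{L_0N'}$. The sub-Gaussian tail bound gives $t_0$. □

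**Proof of Theorem 5.1.** (a) Apply Lemmas B.1 and B.2 to all targets. The total failure probability is at most $2\delta/3$. Otherwise $|\widehat M-M(\theta_*)|\le\hat t+\kappa\|\hat\psi\|_2\le\widehat\Delta$ for each target.

The rest is the usual Ho–Kalman perturbation argument. Every block in (2) has Frobenius error at most $c_H\widehat\Delta\le\sigma_H/2$, so $\|\widehat H^{-1}\|_2\le2/\sigma_H$. Moreover,

$$
\widehat A_q-\bar A_q=\widehat H^{-1}\big[(\widehat H^A_q-H^A_q)-(\widehat H-H)\bar A_q\big],\qquad \|\bar A_q\|_2\le K_H/\sigma_H .
$$

The same holds for $B_q$, while $C_q$ and $D_q$ are estimated directly. This gives $\mathrm{EstErr}\le K_{\rm HK}\widehat\Delta$.

(b) Combine Lemmas B.3 and B.4 and take a union bound over the targets.

(c) For $k\ge L-1$, let $\psi^\circ_k$ be entry $(w,l)$ of $Z_L[k]^TG_L^{-1}/(N-L+2)$. Let it be zero for smaller $k$. Then $\|\psi^\circ\|_2\le R_0:=K_uK_Ge^{bL}/\sqrt{N-L+2}$.

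As in Lemma B.2, the stationary noise-free output of $\theta$ differs from $f(\theta)$ by a vector of norm at most $\kappa$. By (4), $\psi^\circ$ is a witness with $t_0=K_{\rm JG}(L,\delta',N)+\kappa R_0$. Apply Lemma B.3 to every target. □

### B.2 The hard family

Set

$$
K=4\tau,\qquad \eta=10^{-3}\tau^{-2},\qquad \epsilon=\frac{\eta}{8J^2(\tau+1)^2},\qquad \sigma=400J^2,\tag{5}
$$

and let $\epsilon_0=1$ and $\epsilon_i=\epsilon$ for $i\ge1$.

**The system.** There are $4J$ *lanes* $j$, each with *stages* $i=0,\dots,\tau$. The state and $u$ have one coordinate for each pair $(j,i)$. The scheduling consists of *gates* $a^{(j,i,n)}$, for $i\in[\tau]$ and $n\in[m]$, and *readouts* $c^{(j,i)}$, for $0\le i\le\tau$. All scheduling variables are signs. The system $\theta_s$ is

$$
\begin{aligned}
x^{(j,i)}[k+1]&=a^{(j,i,s_i)}[k]\,x^{(j,i-1)}[k]+\epsilon_i\,u^{(j,i)}[k],\\
y[k]&=\sum_{j,i}\epsilon_{\tau-i}\,c^{(j,i)}[k]\,x^{(j,i)}[k]+v[k].
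\end{aligned}\tag{6}
$$

The gate term is absent for $i=0$. The noise $v$ is i.i.d. $N(0,\sigma^2)$ conditioned on $|v|\le2\sigma\sqrt J$.

**The white law.** Under $\mathbb P_0$, all input coordinates at all times are independent. Gates, readouts and the $u^{(j,0)}$ are fair signs. For $i\ge1$, $u^{(j,i)}$ is a fair sign multiplied by a Bernoulli$(1/K)$ variable. We call the values of these Bernoulli variables the *pattern*.

**Passes.** The *pass* $(j,k)$ consists of the variables that feed into $x^{(j,\tau)}[k]$:

$$
u_{j,k}^{(i)}=u^{(j,i)}[k-\tau+i-1],\qquad a_{j,k}^{(i,n)}=a^{(j,i,n)}[k-\tau+i-1].
$$

Thus $a_{j,k}\in\{\pm1\}^{\tau\times m}$. Every gate variable and every coordinate of $u$ belongs to exactly one pass. Write $a|_{(h,i]}$ for the array $a$ with all rows outside $(h,i]$ replaced by ones.

Fix a time $k$ and the pattern. For $0\le h\le i\le\tau$, put

$$
g_{j,i,h}=c^{(j,i)}[k]\;u^{(h)}_{j,k+\tau-i}\;\chi_s\big(a_{j,k+\tau-i}|_{(h,i]}\big).
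$$

Discard those that the pattern makes zero, and call the remaining ones *symbols*. They take values in $\{\pm1\}$. Write $r_j=g_{j,\tau,0}$. Unrolling (6) gives

$$
y[k]=R+W+v[k],\qquad R=\sum_jr_j,\qquad W=\sum_j\sum_{(i,h)\ne(\tau,0)}\epsilon_{\tau-i}\,\epsilon_h\,g_{j,i,h}.\tag{7}
$$

The *leak* $W$ has at most $4J(\tau+1)^2$ terms, each with coefficient at most $\epsilon$. Its coefficients therefore sum to at most $\eta/(2J)$.

Lane $j$ is *clean* at time $k$ if $u^{(h)}_{j,k}=0$ for all $h\ge1$. For a clean lane, $r_j$ is the only symbol that involves $a_{j,k}$ or $c^{(j,\tau)}[k]$. Lanes are clean independently, each with probability at least $3/4$. By Hoeffding's inequality,

$$
\mathbb P_0(\text{fewer than }J\text{ lanes are clean at time }k)\le e^{-2J}.\tag{8}
$$

**The input law.** Define polynomials $\Phi_d$ by $\sum_{d\ge0}\Phi_d(W)t^d=\exp(-W\operatorname{artanh}t)$. If at least $J$ lanes are clean, let $j_1,\dots,j_J$ be the first $J$ of them, and put

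$$
\omega_k=\sum_{d=0}^J\Phi_d(W)\,r_{j_1}\cdots r_{j_d}.\tag{9}
$$

Otherwise put $\omega_k=1$. The gates and $u$ follow $\mathbb P_0$. Given these, the readout vectors $c[k]$ are independent over time, and $c[k]$ has density $\omega_k$ with respect to the uniform law. Lemma B.5 shows that $\omega_k$ is indeed a density.

**Mass.** A *monomial* is zero or a signed formal product of symbols. We say that a function $F$ of the symbols *has mass* $\mu$ if we can draw a random monomial $T$ such that $F=\mu\,\mathbb E[T]$ for all values of the symbols. The drawing procedure may use the pattern, but not $s$ or the values of the symbols. We use the following rules.

- Masses add under sums: choose a summand at random, in proportion to its mass.
- Masses multiply under products: draw the factors independently.
- If $F$ has mass $\mu$, then $e^F-1$ has mass $e^\mu-1$. Choose $n\ge1$ with probability proportional to $\mu^n/n!$, and multiply $n$ independent draws.
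- Keeping only the monomials that pass a test preserves the mass: replace the others by zero.
- A mass can be increased by sometimes returning zero.

We exponentiate only masses below one, so all procedures below take expected time $\mathrm{poly}(J)$.

**Lemma B.5 (Properties of the density).**

1. *$\omega_k-1$ has mass $\eta$. In particular, $|\omega_k-1|\le\eta$.*
2. *The average of $\omega_k$ over $(c^{(j,\tau)}[k])_j$ is one.*
3. *$\omega_k$ depends only on $c[k]$ and on the gates and $u$ at times $k-\tau-1,\dots,k-1$.*
4. *$\omega_k$ is unchanged when $u$ is replaced by $-u$ at all times.*

*Proof.* Treat $t$ as an extra formal symbol. The polynomial $-W\sum_{d\le J,\ d\text{ odd}}t^d/d$ has mass $\eta/2$. Exponentiate it, subtract one, discard monomials of $t$-degree above $J$, and replace $t^d$ by $r_{j_1}\cdots r_{j_d}$. The result is $\omega_k-1$, and $e^{\eta/2}-1\le\eta$. This proves item 1.

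The leak $W$ does not involve $c^{(j_1,\tau)}[k]$, so averaging over that sign kills all terms of (9) with $d\ge1$. This proves item 2. Item 3 follows from the definitions. For item 4, the sign change negates every symbol, and $\Phi_d(-W)=(-1)^d\Phi_d(W)$ because $\operatorname{artanh}$ is odd. □

### B.3 The reduction

Let $\mathcal N$ be the $N(0,\sigma^2)$ density. Fix a time $k$ with at least $J$ clean lanes, and write $y=y[k]$. Put

$$
\mathcal D=\omega_k\,\mathcal N(y-R-W).
$$

Let $\mathsf E$ denote the uniform average over the $J$ signs $c^{(j_1,\tau)}[k],\dots,c^{(j_J,\tau)}[k]$.

**Lemma B.6 (The masks cancel the leak).** *For all values of the other variables,*
$$
\int\big|\mathsf E\mathcal D-\mathsf E\,\mathcal N(y-R)\big|\,dy\le2^{-J}.
$$

*Proof.* Let $R_1=r_{j_1}+\dots+r_{j_J}$. Under $\mathsf E$ its summands are independent fair signs, while $W$ and $R-R_1$ are constant. As $z\to0$,

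$$
\mathsf E\big[\omega_ke^{z(R_1+W)}\big]=e^{zW}\cosh^Jz\sum_{d=0}^J\Phi_d(W)\tanh^dz=\cosh^Jz+O(z^{J+1}).
$$

Since $\mathsf E[e^{zR_1}]=\cosh^Jz$, the moments of $R_1+W$ under the density $\omega_k$ agree up to order $J$ with those of $R_1$ under the uniform law. Both variables are bounded by $J+1$.

Expand $\mathcal N(y-(R-R_1)-z)$ in $z$ up to order $J$. The polynomial parts cancel. The Hermite formula and Cauchy–Schwarz give $\int|\mathcal N^{(n)}|\le\sqrt{n!}\,\sigma^{-n}$. The two Taylor remainders thus have total $L^1$ norm at most $2((J+1)/\sigma)^{J+1}\le2^{-J}$. □

Call a monomial *hidden* if it is zero, or if for some lane $j$ it contains $r_j$ an odd number of times and contains no $g_{j,\tau,h}$ with $h\ge1$.

Let $\mathcal D_0$ be the density of a sum of $4J$ independent fair signs and an independent $N(0,\sigma^2)$ variable. It does not depend on $s$. Define

$$
\widetilde{\mathcal D}=\mathcal D-\mathsf E\mathcal D+\mathsf E\,\mathcal N(y-R).
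$$

By Lemma B.6, $\int|\widetilde{\mathcal D}-\mathcal D|\,dy\le2^{-J}$.

**Lemma B.7 (Only hidden monomials remain).** *Given $|y|\le3\sigma\sqrt J$, we can draw a hidden monomial $T$ such that*
$$
\widetilde{\mathcal D}=\mathcal D_0(y)+\tfrac1{10}\,\mathcal N(y)\,\mathbb E[T].
$$
*Moreover, $\mathcal N(y)\le e^{0.04}\,\mathcal D_0(y)$.*

*Proof.* Write $\mathcal N(y-F)=\mathcal N(y)\Lambda(F)$, where

$$
\Lambda(F)=\exp\big(yF/\sigma^2-F^2/(2\sigma^2)\big).
$$

Both $F=R$ and $F=R+W$ have mass $5J$. In either case the exponent has mass at most $15J^{3/2}/\sigma+25J^2/(2\sigma^2)\le0.04$. In particular $\Lambda(R)\ge e^{-0.04}$, and averaging over all the $r_j$ gives the last claim. It also follows that $\omega_k\Lambda(R+W)-1$ and $\Lambda(R)-1$ each have mass $(1+\eta)e^{0.04}-1\le1/20$.

Now split

$$
\widetilde{\mathcal D}-\mathcal D_0=(\mathcal D-\mathsf E\mathcal D)+\big(\mathsf E\,\mathcal N(y-R)-\mathcal D_0\big).
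$$

After division by $\mathcal N(y)$, the first bracket consists of those monomials of $\omega_k\Lambda(R+W)-1$ that are odd in some $r_{j_d}$. They are hidden, because lane $j_d$ is clean.

The second bracket consists of those monomials of $\Lambda(R)-1$ that are even in every $r_{j_d}$ and odd in some other $r_j$. They are hidden, because they contain no symbols other than the $r_j$. Adding the two masses proves the lemma. □

**Lemma B.8 (Simulation from parity samples).** *The algorithm asserted in Theorem 5.2(d) exists.*

*Proof.* First replace the truncated noise by Gaussian noise. This changes the law by at most $(N+1)e^{-2J}$ in total variation.

*Step 1: factorization backwards in time.* Only passes ending at times $0,\dots,N+\tau+1$ affect the trajectory. For $0\le k\le N$, define the block

$$
\Xi_k=\Big(\big(a_{j,k},\,c^{(j,\tau)}[k]\big)_{j\in[4J]},\ y[k]\Big).
$$

The *frame* consists of the remaining variables. These are the $u$-variables of the relevant passes, the readouts with $i<\tau$ at times $0,\dots,N$, and the gate arrays of passes ending after time $N$.

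By Lemma B.5(2), the frame has its $\mathbb P_0$ law. Given the frame, the blocks have joint density $\prod_k\mathcal D^{[k]}$ with respect to uniform measure on signs and Lebesgue measure on outputs. Here $\mathcal D^{[k]}$ is $\omega_k\,\mathcal N(y[k]-R-W)$, evaluated at time $k$.

The factor $\mathcal D^{[k]}$ depends only on the frame and on $\Xi_k,\dots,\Xi_N$, and it integrates to one over $\Xi_k$. Integrating out $\Xi_0,\Xi_1,\dots$ in turn shows that $\mathcal D^{[k]}$ is the conditional density of $\Xi_k$ given the frame and the later blocks. The algorithm therefore draws the frame, and then $\Xi_N,\dots,\Xi_0$.

*Step 2: planting a monomial.* Let $T$ be a nonzero hidden monomial, and let $j$ be a lane that witnesses this. Draw all signs of $\Xi_k$ outside lane $j$ uniformly. Since $\chi_s(a)\chi_s(a')=\chi_s(a\odot a')$, we can write

$$
T=\varsigma\;c^{(j,\tau)}[k]\;\chi_s(a_{j,k}\odot a^\circ).
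$$

The sign $\varsigma$ and the array $a^\circ$ are computable, without $s$, from variables already drawn. Take a fresh parity sample $(a',y')$ and set

$$
a_{j,k}=a'\odot a^\circ,\qquad c^{(j,\tau)}[k]=\varsigma\,y' .
$$

The sample has density $1+\frac12y'\chi_s(a')$, so the signs of $\Xi_k$ have density $1+T/2$. For $T=0$, draw all signs uniformly.

*Step 3: drawing a block.* Draw $y\sim\mathcal D_0$. If $|y|>3\sigma\sqrt J$, or if fewer than $J$ lanes are clean, draw the signs uniformly.

Otherwise, with probability $\mathcal N(y)/(5\mathcal D_0(y))\le1$, draw $T$ as in Lemma B.7 and plant it. With the remaining probability, draw the signs uniformly. On $|y|\le3\sigma\sqrt J$ the resulting density is

$$
\mathcal D_0(y)\Big(1+\frac{\mathcal N(y)}{5\mathcal D_0(y)}\cdot\frac{\mathbb E[T]}2\Big)=\widetilde{\mathcal D}.
$$

*Step 4: error and running time.* Since $4J\le\sigma\sqrt J$, the event $|y|>3\sigma\sqrt J$ has $\mathcal D_0$-probability at most $e^{-2J}$. At a time with at least $J$ clean lanes, the simulated and true conditional laws are therefore within total variation $2^{-J}+e^{-2J}$.

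Summing over the blocks, and adding (8) and the truncation error, gives a total of at most

$$
(N+1)\big(2^{-J}+3e^{-2J}\big)\le(N+1)\,2^{1-J}\le\frac{N+1}{4m^\tau}.
$$

Each block uses at most one sample and expected time $m\,\mathrm{poly}(J)$. If the labels are independent fair signs, planting produces uniform signs. The input then has law $\mathbb P_0$, and the outputs are i.i.d. with density $\mathcal D_0$ and independent of it. □

### B.4 The Gram matrices of the hard input

A Neumann series around the white Gram matrix works only for short horizons. To cover all $L$, we introduce the factors $\omega_k$ one at a time.

**Lemma B.9.** *For every $L\ge1$, $\|G_L^{-1}\|_1\le K(1-2K\eta)^{-L}$.*

*Proof.* Let $\mathcal Z$ be the span of the regressors $z_{w,l}[L]$ with $|w|\le L$. For $0\le n\le L$, let $\mathbb P_n$ have density $\omega_1\cdots\omega_n$ with respect to $\mathbb P_0$. Let $G^{(n)}$ be the Gram matrix of the regressors under $\mathbb P_n$, and let $\Pi_n$ be the orthogonal projection onto $\mathcal Z$ in $L^2(\mathbb P_n)$. Then $G^{(L)}=G_L$.

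*Step 1: a norm.* For a fixed pattern, expand a function $F$ of the inputs in products of the underlying signs, and sum the absolute values of the coefficients. Let $\|F\|_*$ be the maximum of this sum over all patterns. This norm is submultiplicative, and $\|\omega_k-1\|_*\le\eta$ by Lemma B.5(1).

Distinct regressors contain distinct products of signs. Hence on $\mathcal Z$ the norm $\|\cdot\|_*$ is the $\ell_1$ norm of the coefficient vector. Also, $G^{(0)}$ is diagonal, with entries $1$ and $1/K$. Computing the coefficients of $\Pi_0F$ by conditioning on the pattern gives

$$
\|\Pi_0F\|_*\le K\|F\|_* .\tag{10}
$$

*Step 2: locality.* For $n\le L$, let $\mathcal Y_n$ be spanned by the products $F_1F_2$ in which

- $F_1$ is $1$ or a regressor $z_{w,l}[n]$ with $|w|\le n$, and
- $F_2$ is any function of the inputs at times $n+1,\dots,L$.

For $n\le0$, only $F_1=1$ occurs. We have $\mathcal Z\subseteq\mathcal Y_n\subseteq\mathcal Y_{n-1}$. Put $\nu=\tau+2$. By Lemma B.5(3), multiplication by $\omega_t$ preserves $\mathcal Y_{t-\nu}$.

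We claim that $\Pi_n=\Pi_0$ on $\mathcal Y_n$ for $0\le n\le L$. Write $\mathcal Z=\mathcal Z'\mathcal A\oplus\mathcal Z''$, where

- $\mathcal Z'$ is spanned by the $z_{w,l}[n]$ with $|w|\le n$,
- $\mathcal A$ is spanned by the products $\prod_{t=n+1}^Lp_{q_t}[t]$, and
- $\mathcal Z''$ is spanned by the $z_{w,l}[L]$ with $|w|\le L-n$.

Under both $\mathbb P_n$ and $\mathbb P_0$, the inputs after time $n$ are white and independent of the earlier ones. By Lemma B.5(4), the elements of $\mathcal Z'$ have mean zero under both laws.

Thus, for $F_1\in\mathcal Z'$, both projections send $F_1F_2$ to $F_1$ times the $\mathbb P_0$-projection of $F_2$ onto $\mathcal A$. For $F_1=1$, both send it to the $\mathbb P_0$-projection of $F_2$ onto $\mathcal Z''$. This proves the claim.

*Step 3: a uniform bound.* We show by induction on $n$ that

$$
\|\Pi_nF\|_*\le2K\|F\|_*\qquad\text{for all }F\in\mathcal Y_{n+1-\nu}.\tag{11}
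$$

The case $n=0$ is (10). For $n\ge1$, let $F^{(t)}=F-\Pi_tF$ and $n_0=\max\{0,n+1-\nu\}$. By Step 2 and (10), $\|F^{(n_0)}\|_*\le(1+K)\|F\|_*$.

For $n_0<t\le n$, orthogonality under $\mathbb P_t$ says that $\Pi_{t-1}(\omega_tF^{(t)})=0$. Since $\Pi_{t-1}F^{(t)}=F^{(t)}-F^{(t-1)}$, we get

$$
F^{(t)}=F^{(t-1)}-\Pi_{t-1}\big((\omega_t-1)F^{(t)}\big).
$$

The argument of $\Pi_{t-1}$ lies in $\mathcal Y_{t-\nu}$, so the induction hypothesis applies to it. It yields $(1-2K\eta)\|F^{(t)}\|_*\le\|F^{(t-1)}\|_*$.

There are at most $\nu$ such steps, and $(1-2K\eta)^{-\nu}\le3/2$ by (5). As $K\ge8$,

$$
\|\Pi_nF\|_*\le\big(1+\tfrac32(1+K)\big)\|F\|_*\le2K\|F\|_* .
$$

*Step 4: the Gram matrices.* Let $E_n$ be the matrix of the map $F\mapsto\Pi_{n-1}((\omega_n-1)F)$ on $\mathcal Z$, in the basis of regressors. Then $G^{(n)}=G^{(n-1)}(I+E_n)$, and $\|E_n\|_1\le2K\eta$ by (11). Inverting this product and using $\|(G^{(0)})^{-1}\|_1=K$ proves the lemma. □

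### B.5 Proof of the lower bound

**Proof of Theorem 5.2.** Part (d) is Lemma B.8. By Lemma B.5, the conditional law of the input at time $k$ given its past has density $\omega_k\in[1-\eta,1+\eta]$ with respect to the white law. This is part (b). We now verify (a) and (c).

*Stability and constants.* Let $P$ be diagonal, with entry $\rho^{2i}$ at coordinate $(j,i)$. Then $e^{-2}I\preceq P\preceq I$. The matrix $A(p)$ moves each coordinate to the next stage and multiplies it by a sign, so $\|A(p)\|_P\le\rho$.

We have $n_x=n_u=4J(\tau+1)$ and $n_p=4J(\tau m+\tau+1)$. We may take

$$
K_B=1,\quad K_C=3n_x,\quad K_D=K_\xi=0,\quad K_u=\sqrt{n_x},\quad K_v=2\sigma\sqrt J .
$$

These are polynomial in $J$, since $\tau\le J$. Assumption 4.3 holds for any law of $s$, because $\pi$ gives each system probability $m^{-\tau}$.

*The selection.* Index the rows and columns of $H$ by the pairs $(j,i)$. Row $(j,i)$ uses the one-letter word of the readout $c^{(j,i)}$. Column $(j,i)$ uses the word $0$ and the input coordinate $(j,i)$.

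Then $L_0=3$, and $H$ is diagonal with entries $\epsilon_{\tau-i}\epsilon_i$. Hence $\sigma_H=\epsilon^2$ and $K_H=1$. Since $H$ has rank $n_x$, the system is minimal.

Moreover, $\bar A_q=B_0^{-1}A_qB_0$. If $q$ is the letter of the gate $a^{(j,i,n)}$, the entry of $\bar A_q$ in row $(j,i)$ and column $(j,i-1)$ equals $\epsilon_{i-1}/\epsilon_i\ge1$ when $n=s_i$, and equals zero otherwise. Thresholding at $1/2$ proves (c).

*Excitation.* Under $\mathbb P_0$ the entries of $\phi[k]$ are orthogonal, with second moments at least $1/K$. By (b), Assumption 4.4 holds with $\gamma=1/(2K)$. Lemma B.9 gives $K_G=K$ and

$$
b=-\log(1-2K\eta)\le4K\eta=0.016/\tau\le\lambda_\rho/50 .
$$

*The generator.* Let the innovation at time $k$ consist of the gates, $u[k]$, and an auxiliary variable used to draw $c[k]$. Only finitely many conditional laws of $c[k]$ occur, so the auxiliary variable can be finite-valued. Encode the possible innovations as unit vectors.

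By Lemma B.5(3), the input is a bounded function of the last $\tau+2$ innovations. It is therefore the output of a shift register with a Lipschitz output map, which is a class-$\mathcal S$ system. The noise $v[k]$ can be passed through as one more independent coordinate. This verifies Assumption 4.5, and also the joint-generator and noise-orthogonality assumptions of Anonymous (2027). □

**Proof of Corollary 5.3.** (a) Apply Theorem 5.1(a) and (b) with $\delta=1/4$ and $L_0=3$. A suitable $N=\mathrm{poly}(\mathfrak n)$ makes $c_H\widehat\Delta\le\sigma_H/2$ and $K_{\rm HK}\widehat\Delta<1/2$, with $S=\mathrm{poly}(\mathfrak n)\,e^{\mathcal I}$.

For (b) and (c), the family of Theorem 5.2 has size $\mathfrak n\le m\,\mathrm{poly}(J)$. Suppose an algorithm solves IDENTIFY on this family in time $T_{\rm run}\le m^\tau$. It uses a trajectory of length at most $T_{\rm run}$, which we simulate from parity samples within total variation $1/4$. We can also supply its prior, its selection and all constants, since none of them depends on $s$. By Theorem 5.2(c), this solves $\mathrm{Par}(m,\tau)$ in expected time $T_{\rm run}\,m\,\mathrm{poly}(J)$.

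(b) Take $m=2$. A polynomial running time is below $2^\tau$ for large $\tau$, so Hypothesis LPN would fail.

(c) Suppose $T_{\rm run}\le(mJ)^{C}m^{c_0\tau/2}$ for an absolute constant $C$. Fix a large $\tau$ with $c_0\tau/2>C+2$. As $m\to\infty$ we have $J=O(\log m)$, so eventually $T_{\rm run}\le m^{c_0\tau-2}\le m^\tau$. The reduction then solves $\mathrm{Par}(m,\tau)$ in expected time $O(m^{c_0\tau})$, contradicting Hypothesis SP. □
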